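# Reducing the number of projections to the optimal order in fixed-coefficient methods for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Inertial subgradient extragradient methods aim at fewer evaluations of the mapping and fewer projections onto the feasible set. We prove that for strongly monotone problems in Hilbert space these aims do not conflict. Take any fixed-coefficient projection method that halves the error uniformly over a class of $\mu$-strongly monotone Lipschitz mappings. Assume that the class contains $\mu I$ and is closed under direct sums, rescaling and addition of constants. For $1/\ell$-inverse strongly monotone mappings, the method can be converted into one that asymptotically needs the same order of evaluations and only $O(\sqrt{\ell/\mu})$ projections per digit of accuracy. As an application, let the Jacobians have numerical range in a compact convex set $\Omega$ in the open right half-plane. At high accuracy, the optimal number of projections among deterministic algorithms is determined, up to a constant factor, by the ellipses contained in $\Omega$. One algorithm attains this number together with a number of evaluations that is optimal up to a subpolynomial factor in the condition number. For truncated sectors both numbers are optimal up to constants. Only oracle calls are counted.

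**Keywords** Variational inequalities · Projection complexity · Inertial methods · Strongly monotone mapping · Numerical range

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, with projection $P_C$, and let $F:\mathbb H\to\mathbb H$. We consider the problem $VI(F,C)$ of finding $x^*\in C$ such that

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

The mapping $F$ is $\mu$-strongly monotone if

$$\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2,\quad\forall\,x,y\in\mathbb H,\tag{1.2}$$

and $1/\ell$-inverse strongly monotone if

$$\langle Fx-Fy,x-y\rangle\ge\ell^{-1}\|Fx-Fy\|^2,\quad\forall\,x,y\in\mathbb H.\tag{1.3}$$

An $L$-Lipschitz mapping with (1.2) satisfies (1.3) with $\ell=L^2/\mu$, and often with a much smaller $\ell$.

The extragradient method of Korpelevich [11] spends two evaluations and two projections on each iteration. Since projections can be expensive, Censor, Gibali and Reich [5] replaced the second one by a projection onto a supporting half-space $H_i$ of $C$:

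$$y_i=P_C(x_i-\lambda F(x_i)),\qquad x_{i+1}=P_{H_i}(x_i-\lambda F(y_i)).\tag{1.4}$$

To save iterations, Dong, Lu and Yang [7] started the extragradient step from the inertial point

$$w_i=x_i+\theta_i(x_i-x_{i-1}).\tag{1.5}$$

Zhang, Fang and Chen [23] combined (1.4) and (1.5) in a strongly convergent hybrid method, which also treats fixed point constraints, and compared it numerically with [7]. Their combination raises two questions. How many projections are really needed? Can this number be reached without losing the acceleration that inertia provides? We answer both for strongly monotone problems without fixed point constraints.

Several earlier results bear on these questions. Under (1.2) and (1.3), Douglas–Rachford splitting needs $O(\sqrt{\ell/\mu})$ projections per digit, but it uses the resolvent of $F$ [10, 16]. ProxSkip [17] and its extension to variational inequalities [24] reach this count in expectation with forward evaluations only. They use $O(\ell/\mu)$ evaluations per digit, which is the unaccelerated number. Sliding methods separate the costs of the summands of a mapping, by constructions specific to each class of summands [12, 13].

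For linear equations, the best acceleration is described by Green functions [9, 19]. Azizian et al. [2] applied this theory to games and obtained local rates. Global acceleration is known when a splitting into a gradient and a monotone remainder is supplied [14].

We prove the following results.

**(a) A general conversion (Theorem 3.1).** Every fixed-coefficient projection method that halves the error on an admissible class (Definition 2.2) can be converted into one with $O(\sqrt{\ell/\mu})$ projections per digit. The number of evaluations per digit grows by at most a constant factor, and the error bound acquires the prefactor $\sqrt{1+\ell/\mu}$. For a sum of $m$ mappings from such classes, each summand is evaluated as rarely as if it were alone, up to a factor $O(m\log 2m)$. The theorem covers any number of inertial terms and needs no knowledge of why the given method converges.

**(b) The optimal counts for a given numerical range (Theorems 3.2 and 3.3).** Let the Jacobians of $F$ have numerical range in a compact convex set $\Omega$ in the open right half-plane, with condition number $\kappa$. Let $g(\Omega)$ be the value at $0$ of its Green function, and let $\gamma(\Omega)$ be the minimum of $g(E)$ over ellipses $E\subseteq\Omega$ symmetric about the real axis. One algorithm reaches relative error $\varepsilon$ with

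$$O\Big(\Big(1+\frac1{\gamma(\Omega)}\Big)\log\frac\kappa\varepsilon\Big)\ \text{projections and}\ \ e^{O(\sqrt{\log2\kappa})}\Big(1+\frac1{g(\Omega)}\Big)\log\frac\kappa\varepsilon\ \text{evaluations.}$$

In infinite dimension, every deterministic algorithm needs $\gamma(\Omega)^{-1}\log(1/\varepsilon)-1$ projections and $g(\Omega)^{-1}\log(1/\varepsilon)-1$ evaluations in the worst case.

For a truncated sector of fixed half-angle $\phi<\pi/2$, the optimal counts per digit are of order $\sqrt\kappa$ and $\kappa^{\pi/(2\pi-2\phi)}$. If $\phi>0$, any deterministic method that projects once per bounded number of evaluations therefore uses polynomially too many projections, whatever its inertial rule.

The proof of (a) starts from a duality argument of the kind used in performance estimation [8]. The new step is a triangular elimination of the multipliers, which turns a convergence certificate into a procedure that never refers to $C$. The resulting coefficients do not depend on the instance, but we do not give them in closed form.

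Section 2 contains definitions and elementary estimates. Section 3 presents the algorithm and proves the main results. Section 4 works out examples.

## 2 Preliminaries

The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants. We write $N_C$ for the normal cone, so that $b\in N_C(u)$ if and only if $P_C(u+b)=u$. For standard facts on monotone operators, see [3].

**Definition 2.1** A *scheme* is a finite list of instructions that starts from an input vector. Each instruction applies an oracle (a mapping, a projection or a resolvent) to a linear combination of the vectors obtained so far. The outputs are also such combinations. All coefficients are fixed in advance and do not depend on the space or on the oracles.

For example, finitely many steps of the inertial extragradient method with prescribed parameters form a scheme. The half-space projection in (1.4) has a data-dependent coefficient, so it is not an instruction of this kind.

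**Definition 2.2** A class $\mathcal F$ of monotone self-mappings of real Hilbert spaces, with a common Lipschitz constant, is *admissible* if it contains all zero mappings and is closed under finite direct sums and under $G\mapsto tG(\cdot/t)+b$, for $t>0$ and vectors $b$.

For $\eta>0$, let $Q(\mathcal F,\eta)$ be the least number of evaluations of $G$ in a scheme with oracles $G$ and $P_C$ that halves the distance to the solution of $VI(G+\eta I,C)$. The scheme must do so for every $G\in\mathcal F$, every $C$ and every input. The number of projections is unrestricted.

The projected gradient method shows that $Q(\mathcal F,\eta)$ is finite.

**Lemma 2.1** *For $K\ge1$, we have $Q(\mathcal F,\eta/K)\lesssim K\log(2K)\,Q(\mathcal F,\eta)$.*

*Proof* Let $z$ solve $VI(G+(\eta/K)I,C)$. Given $x$, let $\bar x$ solve the variational inequality for $G-\eta(1-1/K)x+\eta I$. Then $\|\bar x-z\|\le(1-1/K)\|x-z\|$. Starting from $x$, we approximate $\bar x$ within $\|x-z\|/(2K)$ by $O(\log 2K)$ halvings. This reduces the distance to $z$ by the factor $1-1/(2K)$, and $O(K)$ repetitions suffice. □

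The next inequality underlies the hybrid proximal extragradient method of Solodov and Svaiter [21].

**Lemma 2.2** *Let $c>0$, $\|d+c(y-s)\|\le\frac c2\|y-s\|$ and $s^+=s-d/c$. Then*

$$\tfrac2c\langle d,y-z\rangle+\tfrac34\|y-s\|^2\le\|s-z\|^2-\|s^+-z\|^2,\quad\forall\,z\in\mathbb H.$$

*Proof* The right side equals $\frac2c\langle d,y-z\rangle+\|y-s\|^2-\|y-s^+\|^2$, and $\|y-s^+\|\le\frac12\|y-s\|$. □

The numerical range of a real matrix $J$ is $W(J)=\{\zeta^*J\zeta:\zeta\text{ complex},\ \|\zeta\|=1\}$. Throughout, $\Omega\subset\mathbb C$ is compact, convex and symmetric about the real axis.

**Definition 2.3** We write $F\in\mathcal W(\Omega)$ if, for every finite-dimensional subspace $S$, the compression $P_SF|_S$ is a pointwise limit of $C^1$ mappings whose Jacobians have numerical range in $\Omega$.

This class contains every $C^1$ mapping whose Jacobians have numerical range in $\Omega$. Let $F\in\mathcal W(\Omega)$, and let $S$ contain $x$, $y$ and $Fx-Fy$. Averaging Jacobians along $[x,y]$ and passing to a limit gives a matrix $J$ on $S$ with

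$$Fx-Fy=J(x-y),\qquad W(J)\subseteq\Omega.\tag{2.1}$$

In particular, $F$ has Lipschitz constant $2\max_\Omega|z|$. If $0\in\Omega\subset\{\operatorname{Re}z\ge0\}$, then $\mathcal W(\Omega)$ is admissible.

For $0\le\phi\le\pi/2$, put

$$\Sigma_\phi=\{re^{i\theta}:r\ge0,\ |\theta|\le\phi\},\qquad a(\phi)=\frac{\pi}{2\pi-2\phi}\in[\tfrac12,1].$$

In the rest of this section, $\Omega$ lies in the open right half-plane and is not a point. Put

$$\mu=\min_\Omega\operatorname{Re}z,\qquad\kappa=\max_\Omega|z|/\mu,\qquad\Omega_0=\Omega-\mu.\tag{2.2}$$

Let $g(\Omega)$ be the value at $0$ of the Green function of $\mathbb C\setminus\Omega$ with pole at infinity.

For $0<p\le q$ and $b\ge0$, let $E(p,q,b)$ be the filled, possibly degenerate, ellipse with real axis $[p,q]$ and imaginary semi-axis $b$. It is the numerical range of $\left(\begin{smallmatrix}p&b\\-b&q\end{smallmatrix}\right)$. The Joukowski map gives

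$$\coth\frac{g(E(p,q,b))}2=\frac{b+\sqrt{b^2+pq}}p,\tag{2.3}$$

where $g=\infty$ for a point. We define

$$\gamma(\Omega)=\min\{g(E):E=E(p,q,b)\subseteq\Omega\}.$$

Note that $\gamma(\Omega)\ge g(\Omega)$, and that $1/\gamma(\Omega)\lesssim\kappa$ by (2.3).

**Lemma 2.3** *Every $F\in\mathcal W(\Omega)$ satisfies* (1.3) *with $\ell=8\mu(1+2/\gamma(\Omega))^2$.*

*Proof* By (2.1), it suffices to treat a matrix $J$ with $W(J)\subseteq\Omega$. Adding a block $\mu I$, we may assume that the dimension is at least two. Compress $J$ to a plane containing $x$ and $Jx$. In a suitable orthonormal basis the compression is $\left(\begin{smallmatrix}p&b\\-b&q\end{smallmatrix}\right)$, with $E(p,q,b)\subseteq\Omega$. Hence

$$\|Jx\|^2\le2(q+b^2/p)\langle Jx,x\rangle.$$

The matrix $(\mu)\oplus\left(\begin{smallmatrix}p&b\\-b&q\end{smallmatrix}\right)$ also has numerical range in $\Omega$. Compress it to the span of $(\sqrt{1-\mu/p},\sqrt{\mu/p},0)$ and $(0,0,1)$. This gives $E(p',q,b')\subseteq\Omega$ with $p'\le2\mu$ and $b'^2=b^2\mu/p$. By (2.3),

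$$\frac{q+b^2/p}{4\mu}\le\frac{p'q+b'^2}{p'^2}\le\coth^2\frac{\gamma(\Omega)}2\le\Big(1+\frac2{\gamma(\Omega)}\Big)^2.\qquad\square$$

Extend the Green function of $\mathbb C\setminus\Omega_0$ by zero, and let $h(r)$ be its maximum on $\{|z|\le r\}$. Then $g(\Omega)\le h(\mu)$.

**Lemma 2.4** *If $re^{i\phi}\in\Omega_0$ with $r>0$ and $0\le\phi\le\pi/2$, then $h(r)\le2$, and $h(tr)\le2t^{a(\phi)}h(r)$ for $0<t\le1$.*

*Proof* The set $\Omega_0$ contains the segments $[0,re^{\pm i\phi}]$. Comparison with the Green function of one segment gives $h(r)\le\log(3+\sqrt8)<2$.

The extended function is subharmonic and vanishes on both segments. They cut the disc of radius $r$ into sectors of opening at most $2\pi-2\phi$. Map each sector onto the unit half-disc by a power. There the harmonic measure of the arc at $\zeta$ is at most $\frac4\pi\arctan|\zeta|\le2|\zeta|$. The maximum principle gives the second bound. □

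## 3 Main results

We first remove the feasible set from an arbitrary scheme. What remains is a sequence of affine mappings $U\mapsto c_kU+W_k$ that imitates $G+\eta I$ against any inputs.

**Proposition 3.1** *Let $\mathcal F$ be admissible and $\eta>0$. There are weights $t_1,\dots,t_p>0$ with sum $1$, numbers $c_1,\dots,c_p\ge0$, and a procedure with fixed coefficients that has the following properties for every $G\in\mathcal F$.*

(i) *It starts from a vector $x$. For $k=1,\dots,p$, it announces a vector $W_k$ and then receives an arbitrary vector $U_k$.*

(ii) *It uses at most $5Q(\mathcal F,\eta)$ evaluations of $G$ and no projection.*

(iii) *For every $z$,*

$$\sum_{k=1}^pt_k\langle c_kU_k+W_k-G(z)-\eta z,\ U_k-z\rangle\ge-2^{-8}\eta\|x-z\|^2.\tag{3.1}$$

*Proof* Repeat five times a scheme that attains $Q(\mathcal F,\eta)$. The resulting scheme reduces the error by the factor $2^{-5}$. Let $n$ be its number of projections.

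A *trial* consists of $G\in\mathcal F$ and arbitrary vectors $x,z,u_1,\dots,u_n$. Run the scheme from $x$. When it asks for its $k$th projection, of a point $w_k$, answer $u_k$. Let $x^+$ be the output, and put

$$u_0=z,\qquad b_0=-G(z)-\eta z,\qquad b_k=w_k-u_k\quad(1\le k\le n),$$
$$\Delta_{jk}=\langle b_j,u_j-u_k\rangle,\qquad r=\|x-z\|^2,\qquad e=\|x^+-z\|^2.$$

**Step 1:** *There is $K$, independent of the trial, such that $\Delta_{jk}\ge-\tau^2$ for all $j\ne k$, with $\tau\ge0$, implies $\sqrt e\le2^{-5}\sqrt r+K\tau$.*

Work in $\mathbb H\oplus\mathbb R^{n+1}$ with the mapping $G\oplus0$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. Put $\tilde u_j=(u_j,\tau\mathbf e_j)$ and $\tilde b_j=(b_j,\tau\mathbf e_j)$, and let $C$ be the convex hull of the points $\tilde u_j$. For $j\ne k$,

$$\langle\tilde b_j,\tilde u_j-\tilde u_k\rangle=\Delta_{jk}+\tau^2\ge0.$$

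Thus $\tilde b_j\in N_C(\tilde u_j)$. For $j\ge1$, this gives $P_C(w_j,2\tau\mathbf e_j)=\tilde u_j$. For $j=0$, strong monotonicity shows that the solution of $VI((G\oplus0)+\eta I,C)$ lies within $(1+\eta)\tau/\eta$ of $\tilde u_0$.

Now run the scheme on this problem from $(x,0)$. Projections are nonexpansive and $\mathcal F$ has a common Lipschitz constant. By induction on the instructions, each vector of this run differs from the corresponding vector of the trial by at most a fixed multiple of $\tau$. The guarantee of the scheme proves the claim.

**Step 2:** *There are $\theta_{jk}\ge0$ such that every trial satisfies*

$$e+\sum_{j\ne k}\theta_{jk}\Delta_{jk}\le2^{-9}r.\tag{3.2}$$

By Step 1, there is $\delta>0$ such that $\Delta_{jk}+\delta r\ge0$ for all $j\ne k$ implies $e\le2^{-9}r$. Hence no trial has its vector

$$\big((\Delta_{jk}+\delta r)_{j\ne k},\ e-2^{-9}r\big)$$

in the open positive orthant. These vectors form a convex cone, because direct sums of trials add them and rescaling multiplies them by $t^2$. By separation, there are $\theta_{jk},\theta\ge0$, not all zero, with

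$$\sum_{j\ne k}\theta_{jk}(\Delta_{jk}+\delta r)+\theta(e-2^{-9}r)\le0$$

for all trials. A true run, with solution $z\ne x$, has $\Delta_{jk}+\delta r>0$ for all $j\neq k$. Therefore $\theta>0$. Divide by $\theta$ and drop the terms $\theta_{jk}\delta r$.

**Step 3:** *The sum in* (3.2) *has a triangular form.*

Let $k$ be the largest index, and put $d_k=\sum_{j<k}\theta_{kj}$. For $j<k$, put $\pi_j=\theta_{kj}/d_k$. If $d_k=0$, let $\pi$ instead be the unit mass at $k-1$. Expanding the inner products gives

$$\sum_{j<k}(\theta_{kj}\Delta_{kj}+\theta_{jk}\Delta_{jk})=\Big\langle d_kb_k-\sum_{j<k}\theta_{jk}b_j,\ u_k-\sum_{j<k}\pi_ju_j\Big\rangle+\sum_{i,j<k}\theta_{ik}\pi_j\Delta_{ij}.$$

The last sum involves only smaller indices and has nonnegative coefficients. Absorb it into the remaining multipliers, and repeat for $k=n,n-1,\dots,1$. Separating the contributions of $u_0$ and $b_0$, we find that the sum in (3.2) equals

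$$\sum_{k=1}^n\big\langle d_kb_k-b_k'+\beta_k(G(z)+\eta z),\ u_k-u_k'-\alpha_kz\big\rangle.\tag{3.3}$$

Here $\alpha_k,\beta_k\ge0$ are constants, $u_k'$ is a fixed combination of $u_1,\dots,u_{k-1}$, and $b_k'$ is a fixed combination of $b_1,\dots,b_{k-1}$. In particular, $u_k'$ and $b_k'$ do not involve $z$. If $d_k=0$ and $\alpha_k>0$, then $k=1$ and $b_k'=0$.

**Step 4:** *Construction of the procedure.*

Run the scheme from $x$, and answer its $k$th request for a projection as follows.

- If $\alpha_k=0$, answer $u_k=u_k'$. The $k$th term of (3.3) vanishes.
- If $\alpha_k>0=\beta_k$, answer $u_k=w_k-b_k'/d_k$, or $u_k=w_k$ when $d_k=0$. Again the term vanishes.
- If $\alpha_k\beta_k>0$, announce $W_k=(b_k'-d_k(w_k-u_k'))/\beta_k$, receive $U_k$, and answer $u_k=u_k'+\alpha_kU_k$.

In the third case, put $c_k=d_k\alpha_k/\beta_k$. The $k$th term of (3.3) is then $-\alpha_k\beta_k\langle c_kU_k+W_k-G(z)-\eta z,U_k-z\rangle$. Since the answers do not depend on $z$, inequality (3.2) gives, for every $z$,

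$$\sum_{k:\ \alpha_k\beta_k>0}\alpha_k\beta_k\langle c_kU_k+W_k-G(z)-\eta z,U_k-z\rangle\ge e-2^{-9}r.\tag{3.4}$$

Apply (3.4) on $\mathbb R$ with $G=0$, $x=0$, all $U_k=0$ and $z=1$. All computed vectors are zero, so $\eta\sum\alpha_k\beta_k\ge1-2^{-9}\ge\frac12$. Dividing (3.4) by $\sum\alpha_k\beta_k$ and renumbering proves (3.1). □

We call this procedure a *model* of $G+\eta I$. We make the following assumptions.

$(A_1)$ $F=\mu I+F_1+\dots+F_m$, where $\mu>0$, $F_j\in\mathcal F_j$, and each class $\mathcal F_j$ is admissible.

$(A_2)$ $F$ satisfies (1.3) with a known $\ell$.

The algorithm runs the models on a common clock, each at its own speed. It couples them with Peaceman–Rachford steps [16] for an augmented Lagrangian subproblem [20].

**Algorithm 3.1** *Put $\eta=\mu/(2m)$, $c=\sqrt{\mu\ell}$ and $n=\lceil200\sqrt{\ell/\mu}\rceil$. For each $j$, fix a model of $F_j+\eta I$, and divide $[0,1]$ into consecutive intervals whose lengths are its weights. Also divide $[0,1]$ into $n$ equal intervals. Choose $x_0\in\mathbb H$, and set $v_0=-F(x_0)$ and $i=0$.*

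**Step 1.** *Start every model from $x_i$. Set $s=x_i-v_i/c$.*

**Step 2.** *Traverse the common refinement of these partitions from left to right. On each cell, define the constant value of $u(t)$ by*

$$\frac\mu2u+\sum_{j=1}^m(c^{(j)}u+W^{(j)})+c(u-s)=0,\tag{3.5}$$

*where $c^{(j)}$ and $W^{(j)}$ are the current coefficient and announcement of model $j$. When an interval of model $j$ ends, send that model the mean of $u$ over the interval. When the $k$th equal interval ends, let $U$ be the mean of $u$ over it, and compute*

$$w=2U-s+\frac{v_i}\ell,\qquad v^k=\frac{w-P_C(w)}{1/c+1/\ell},\qquad s:=2U-s-\frac{2v^k}c.\tag{3.6}$$

**Step 3.** *Set $x_{i+1}=\int_0^1u(t)\,dt$ and $v_{i+1}=\frac1n\sum_{k=1}^nv^k$. Increase $i$ by one and return to Step 1.*

**Theorem 3.1** *Assume $(A_1)$ and $(A_2)$, and let $x^*$ solve* (1.1)*. Each iteration of Algorithm 3.1 uses $\lceil200\sqrt{\ell/\mu}\rceil$ projections and at most*

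$$5Q(\mathcal F_j,\mu/(2m))\lesssim m\log(2m)\,Q(\mathcal F_j,\mu)$$

*evaluations of $F_j$. Moreover,*

$$\|x_i-x^*\|\le\sqrt{1+\ell/\mu}\ (0.9)^i\,\|x_0-x^*\|,\quad\forall\,i\ge0.$$

*Proof* The counts follow from Proposition 3.1 and Lemma 2.1. Put $v^*=-F(x^*)$ and $\xi^*=(x^*,v^*)$, and write $\xi_i=(x_i,v_i)$. On pairs we use the norm $|(x,v)|^2=\mu\|x\|^2+\|v\|^2/\ell$.

Fix $i$. The mapping $B(y)=\ell(I-P_C)(y+v_i/\ell)$ is $1/\ell$-inverse strongly monotone, and

$$v=B(y)\iff v\in N_C\big(y+(v_i-v)/\ell\big).\tag{3.7}$$

Let $\hat x$ be the zero of $F+B$. Put $\hat v=B(\hat x)=-F(\hat x)$ and $\hat\xi=(\hat x,\hat v)$.

**Step 1:** $|\hat\xi-\xi^*|\le2^{-1/2}|\xi_i-\xi^*|$.

Since $v^*\in N_C(x^*)$, relation (3.7) and the monotonicity of $N_C$ give

$$\langle F\hat x-Fx^*,\hat x-x^*\rangle\le\frac1\ell\langle\hat v-v^*,v_i-\hat v\rangle\le\frac1{4\ell}\|v_i-v^*\|^2.$$

By (1.2) and (1.3), the left side is at least $\frac12|\hat\xi-\xi^*|^2$.

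**Step 2:** $|\xi_{i+1}-\hat\xi|\le0.1\,|\xi_i-\hat\xi|$.

Since $c^{(j)}\ge0$, we can apply Jensen's inequality on each interval of model $j$. Together with (3.1), this gives

$$\int_0^1\langle c^{(j)}u+W^{(j)}-F_j(\hat x)-\eta\hat x,\ u-\hat x\rangle\,dt\ge-2^{-8}\eta\|x_i-\hat x\|^2.\tag{3.8}$$

Let $s^k$ be the value of $s$ after $k$ updates, and put $\hat s=\hat x-\hat v/c$. For the $k$th equal interval, with mean $U$, put $y=2U-s^{k-1}-v^k/c$. Then $y+(v_i-v^k)/\ell=P_C(w)$, so $v^k=B(y)$ by (3.7). Also $s^k=y-v^k/c$. Polarization gives

$$\langle c(U-s^{k-1})-\hat v,U-\hat x\rangle=\langle v^k-\hat v,y-\hat x\rangle+\frac c4\big(\|s^k-\hat s\|^2-\|s^{k-1}-\hat s\|^2\big).$$

The first term on the right is at least $\|v^k-\hat v\|^2/\ell$. Averaging over $k$ and using Jensen's inequality, we obtain

$$\int_0^1\langle c(u-s)-\hat v,u-\hat x\rangle\,dt\ge\frac1\ell\|v_{i+1}-\hat v\|^2-\frac c{4n}\|s^0-\hat s\|^2.\tag{3.9}$$

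Subtract the identity $\frac\mu2\hat x+\sum_j(F_j(\hat x)+\eta\hat x)+\hat v=0$ from (3.5), take the inner product with $u-\hat x$, and integrate. By (3.8) and (3.9),

$$\frac\mu2\|x_{i+1}-\hat x\|^2+\frac1\ell\|v_{i+1}-\hat v\|^2\le2^{-9}\mu\|x_i-\hat x\|^2+\frac c{4n}\|s^0-\hat s\|^2.$$

Since $\|s^0-\hat s\|^2\le\frac2\mu|\xi_i-\hat\xi|^2$, we get $|\xi_{i+1}-\hat\xi|^2\le(2^{-8}+\frac1{200})|\xi_i-\hat\xi|^2$. This proves the claim.

**Step 3:** Steps 1 and 2 give

$$|\xi_{i+1}-\xi^*|\le\big(0.1(1+2^{-1/2})+2^{-1/2}\big)|\xi_i-\xi^*|\le0.9\,|\xi_i-\xi^*|.$$

Finally, $F$ is $\ell$-Lipschitz by (1.3), so $|\xi_0-\xi^*|^2\le(\mu+\ell)\|x_0-x^*\|^2$. □

**Remark 3.1** The same proof applies with any maximal monotone operator in place of $N_C$. One replaces $P_C$ in (3.6) by its resolvent with parameter $1/c+1/\ell$, and defines $B$ by (3.7). Thus a scheme for variational inequalities automatically yields one for monotone inclusions.

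To apply Theorem 3.1 to $\mathcal W(\Omega)$, we need a bound on $Q$. It rests on the next inequality, which is in the spirit of the multipliers of Zames and Falb [22]; see [15] for their use in optimization. Hilbert transforms were used to define the phase of a nonlinear system in [6]. Our proof uses an extension to a half-plane, as in [4].

**Proposition 3.2** *Let $0\le\phi\le\pi/2$ and $0<\nu\le1$. There are absolutely summable real sequences $(\alpha_j)_{j\ge0}$ and $(\beta_j)_{j\ge0}$, each with sum $1$, such that*

$$\alpha_0,\beta_0>0,\qquad\beta_0/\alpha_0\lesssim\nu^{1-2\phi/\pi},\tag{3.10}$$

*and the following holds. Let $G\in\mathcal W(\Omega)$ with $\Omega\subset\Sigma_\phi$, and let $(y_k)_{k\le n}$ take finitely many values. Put $u_k=\sum_j\alpha_jy_{k-j}$ and $p_k=\sum_j\beta_jG(y_{k-j})$. Then*

$$\sum_{k\le n}e^{2\nu k}\langle p_k-G(z),u_k-z\rangle\ge0,\quad\forall\,z\in\mathbb H.\tag{3.11}$$

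*Proof* If $\phi=0$, replace it by $1/\log(e/\nu)$, which changes the bound in (3.10) by a bounded factor. So assume $\phi>0$, and put $\sigma=\sin\phi$ and $b=\cos\phi$. By Definition 2.3 and translation, we may assume that $\mathbb H$ is finite-dimensional, that $G$ is $C^1$ with bounded derivative, and that $z=0=G(0)$. We use $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, and denote a Fourier multiplier by its symbol.

**Step 1:** *A continuous inequality.* Put

$$(\mathcal Gf)(t)=e^{\nu t}G(e^{-\nu t}f(t)),\qquad M(\omega)=\sqrt{\nu^2+\sigma^2\omega^2}+ib\omega.$$

We claim that $\langle\mathcal Gf,Mf\rangle_{L^2}\ge0$ for $f\in H^1(\mathbb R;\mathbb H)$. By density, we may take $\hat f$ smooth with compact support. For $y\ge0$, define

$$X(t,y)=\frac{e^{-\nu t}}{2\pi}\int\hat f(\omega)e^{i\omega t-\lambda(\omega)y}\,d\omega,\qquad\lambda(\omega)=\frac{\nu b+\sqrt{\nu^2+\sigma^2\omega^2}}\sigma,$$

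and let $Z=G(X)$. The sector condition for $DG$, applied to the vector $X_y+iX_t$, gives

$$\langle Z_t,\sigma X_t+bX_y\rangle+\langle Z_y,\sigma X_y-bX_t\rangle\ge0.\tag{3.12}$$

Since $\sigma(\lambda^2-\omega^2-\nu^2)=2\nu b\lambda$, the field $e^{2\nu t}(\sigma X_t+bX_y,\ \sigma X_y-bX_t)$ has zero divergence. Multiply (3.12) by $e^{2\nu t}$ and integrate by parts over $y>0$. This is justified because $e^{\nu t}X$ and its derivatives decay rapidly. We obtain

$$0\le\int e^{2\nu t}\langle Z,bX_t-\sigma X_y\rangle\big|_{y=0}\,dt=\langle\mathcal Gf,Mf\rangle_{L^2}.$$

**Step 2:** *A discrete inequality.* Let $\tilde M=M/(1+M)$. For $f\in L^2$, the function $f_1=(1+M)^{-1}f$ lies in $H^1$, and $f-f_1=Mf_1=\tilde Mf$. Since $\mathcal G$ is monotone,

$$\langle\mathcal Gf,\tilde Mf\rangle\ge\langle\mathcal Gf_1,Mf_1\rangle\ge0.$$

Let $(y_k)_{k\in\mathbb Z}$ be any sequence with $(e^{\nu k}y_k)\in\ell^2$, and take $f(t)=e^{\nu t}y_{\lfloor t\rfloor}$. Plancherel's theorem gives

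$$\big\langle(e^{\nu k}G(y_k)),\ \Lambda(e^{\nu k}y_k)\big\rangle_{\ell^2}\ge0,\qquad\Lambda(\omega)=|e^{\nu-i\omega}-1|^2\sum_{j\in\mathbb Z}\frac{\tilde M(\omega+2\pi j)}{\nu^2+(\omega+2\pi j)^2}.\tag{3.13}$$

**Step 3:** *Factorization.* The periodic function $\Lambda$ is $C^1$, has positive real part, and satisfies $\Lambda(-\omega)=\overline{\Lambda(\omega)}$. Hence $\log\Lambda=\sum_jl_je^{-ij\omega}$ with real, absolutely summable coefficients. Put $r=e^{-\nu}$, and define $\alpha_j$ and $\beta_j$ by

$$\mathsf A(\zeta)=\sum_{j\ge0}\alpha_je^{\nu j}\zeta^j=\exp\sum_{j\ge1}l_j(\zeta^j-r^j),\qquad\mathsf B(\zeta)=\sum_{j\ge0}\beta_je^{\nu j}\zeta^j=\exp\sum_{j\ge1}l_{-j}(\zeta^j-r^j).$$

Setting $\zeta=r$ shows that both sequences have sum $1$, and clearly $\alpha_0,\beta_0>0$. Moreover, $\Lambda$ is a positive multiple of $\mathsf A(e^{-i\omega})\overline{\mathsf B(e^{-i\omega})}$. Thus (3.13) says that $\sum_{k\in\mathbb Z}e^{2\nu k}\langle p_k,u_k\rangle\ge0$.

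Given $(y_k)_{k\le n}$, continue it so that $u_k=0$ for all $k>n$. Since $1/\mathsf A$ has absolutely summable Taylor coefficients, the continuation satisfies $(e^{\nu k}y_k)\in\ell^2$. This proves (3.11).

**Step 4:** *Proof of* (3.10). Let $0<\omega<\pi$ and $D=\sqrt{\nu^2+\omega^2}$. Then $|M|=D$ and $|\tilde M|\asymp D$. In (3.13), the ratio of the sum over $j\ne0$ to the term $j=0$ is therefore $O(D)$. Also $\arg(1+M)=O(D)$ and $M=\omega e^{i(\pi/2-\phi)}+O(\nu)$. The arguments of $\Lambda$, $\tilde M$ and $M$ lie in $[-\pi/2,\pi/2]$, so

$$\arg\Lambda(\omega)=\frac\pi2-\phi+O(D+\nu/D).$$

On the other hand, $\arg\Lambda=\sum_{j\ge1}(l_{-j}-l_j)\sin j\omega$. The kernel

$$\Theta(\omega)=\sum_{j\ge1}r^j\sin j\omega=\frac{r\sin\omega}{|1-re^{i\omega}|^2}$$

satisfies $0\le\Theta\lesssim1/D$ and $\int_0^\pi\Theta=\log\frac{1+r}{1-r}$. Consequently,

$$\log\frac{\alpha_0}{\beta_0}=\sum_{j\ge1}(l_{-j}-l_j)r^j=\frac2\pi\int_0^\pi\Theta\arg\Lambda\,d\omega=\Big(1-\frac{2\phi}\pi\Big)\log\frac1\nu+O(1).\qquad\square$$

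From now on, $\Omega$ lies in the open right half-plane and is not a point, and we use the notation (2.2).

An *$\eta$-solver* is a scheme whose oracles are a mapping $G$ and the resolvents of an operator $B$. For every $G\in\mathcal W(\Omega_0)$, every maximal monotone $B$ and every input $s$, it must return $y$, $G(y)$ and $b\in B(y)$ with

$$\|G(y)+b+\eta(y-s)\|\le\tfrac\eta2\|y-s\|.\tag{3.14}$$

Let $T(\eta)$ be the least number of evaluations of $G$ in an $\eta$-solver. We record three facts.

First, $T$ is nonincreasing, since for $\eta'\ge\eta$ one can apply an $\eta$-solver to $B+(\eta'-\eta)(\cdot-s)$.

Second, $T(\eta)\le2$ for $\eta\ge4\max_{\Omega_0}|z|$. Indeed, one forward–backward step makes the left side of (3.14) equal to $\|G(y)-G(s)\|$.

Third, apply an $\eta$-solver to $B=N_C+\eta I$, and let $z$ solve $VI(G+\eta I,C)$. Lemma 2.2 gives $2\|y-z\|^2\le\|s-z\|^2$. Hence

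$$Q(\mathcal W(\Omega_0),\eta)\le2T(\eta).\tag{3.15}$$

**Proposition 3.3** *If $0<\eta\le\eta_1$ and $\Omega_0+\eta/2\subset\Sigma_\phi$, then $T(\eta)\lesssim(\eta_1/\eta)^{a(\phi)}T(\eta_1)$.*

*Proof* Write $a=a(\phi)$, $G'=G+\frac\eta2(\cdot-s)$ and $B'=B+\frac\eta2(\cdot-s)$. Let $z$ be the zero of $G'+B'$, and put $R=\|s-z\|$.

To *refine* a point $x$, apply a $16\eta$-solver with input $x$ to $B+\eta(\cdot-s)$. By Lemma 2.2, this yields $y$ and $d\in(G'+B')(y)$ with

$$\langle d,y-z\rangle\le8\eta\|x-z\|^2,\qquad\|d\|\le24\eta\|y-x\|\le30\eta\|x-z\|.\tag{3.16}$$

Refine $s$ to obtain $y_0$. By (3.16) and the monotonicity of $B'$,

$$\langle G'(y_0)-G'(z),y_0-z\rangle\le8\eta R^2.\tag{3.17}$$

Take $0<\nu\le1$ and an integer $n\ge1/\nu$. Define $u_k$ and $p_k$ as in Proposition 3.2 for $G'$, with $y_k=y_0$ for $k\le0$. Put $s_0=s$, $c=\eta_1\beta_0/\alpha_0$ and $c_k=ce^{2\nu(n-k)}$. For $k=1,\dots,n$, find $y_k$ and $b_k\in B'(u_k)$ such that

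$$\|p_k+b_k+c_k(u_k-s_{k-1})\|\le\tfrac{c_k}2\|u_k-s_{k-1}\|,\tag{3.18}$$

and set $s_k=s_{k-1}-(p_k+b_k)/c_k$.

Each such step costs at most $T(\eta_1)$ evaluations. To see this, write $u_k=\alpha_0y_k+u'$ and $p_k=\beta_0G'(y_k)+p'$, where the inertial terms $u'$ and $p'$ are known. Then (3.18) is (3.14) with input $(s_{k-1}-u')/\alpha_0$, parameter $c_k\alpha_0/\beta_0\ge\eta_1$, and the maximal monotone operator

$$y\mapsto\tfrac\eta2(y-s)+\big(p'+B'(\alpha_0y+u')\big)/\beta_0.$$

A resolvent of this operator is computed from one resolvent of $B$.

Apply Lemma 2.2 to (3.18), multiply by $e^{2\nu k}c_k/2$, and sum. This gives

$$\sum_{k=1}^ne^{2\nu k}\langle p_k+b_k,u_k-z\rangle\le\tfrac c2e^{2\nu n}R^2.$$

By (3.11) and (3.17), we have $\sum_{k=1}^ne^{2\nu k}\langle p_k-G'(z),u_k-z\rangle\ge-12\eta R^2/\nu$. Also $\langle b_k+G'(z),u_k-z\rangle\ge\frac\eta2\|u_k-z\|^2$, and $\sum_{k=1}^ne^{2\nu k}\ge e^{2\nu n}/(4\nu)$. Therefore the mean $\bar u$ of $u_1,\dots,u_n$ with weights $e^{2\nu k}$ satisfies

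$$\|\bar u-z\|^2\le\big(4c\nu/\eta+96e^{-2\nu n}\big)R^2.$$

By (3.10), $c\nu\lesssim\eta_1\nu^{1/a}$. We can thus choose $\nu\asymp(\eta/\eta_1)^a$ and $n\lesssim1/\nu$ so that $\|\bar u-z\|\le R/90$.

Refine $\bar u$. By (3.16), $\|d\|\le\eta R/3$. Hence $\|y-z\|\le R/3$ and $\|y-s\|\ge2R/3$, which gives (3.14). We have shown that

$$T(\eta)\le2T(16\eta)+O\big((\eta_1/\eta)^a\big)T(\eta_1).$$

The sector hypothesis persists as $\eta$ grows, and $2\cdot16^{-a}\le\frac12$. Iterating until $16^j\eta\ge\eta_1$ proves the claim. □

**Theorem 3.2** *Let $F\in\mathcal W(\Omega)$ and $0<\varepsilon\le\frac12$. Run Algorithm 3.1 with $m=1$, $\mathcal F_1=\mathcal W(\Omega_0)$, and $\ell$ as in Lemma 2.3. For every $C$, it finds $x$ with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ using*

$$O\Big(\Big(1+\frac1{\gamma(\Omega)}\Big)\log\frac\kappa\varepsilon\Big)\ \text{projections and}\ \ e^{O(\sqrt{\log2\kappa})}\Big(1+\frac1{g(\Omega)}\Big)\log\frac\kappa\varepsilon\ \text{evaluations.}$$

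*If $\Omega\subset\Sigma_\phi$, the number of evaluations is also $O(\kappa^{a(\phi)}\log(\kappa/\varepsilon))$.*

*Proof* Since $\ell/\mu\lesssim\kappa^2$, Theorem 3.1 shows that $O(\log(\kappa/\varepsilon))$ iterations suffice. This gives the number of projections. By (3.15), it remains to bound $T(\mu/2)$. Put $D=\max_{\Omega_0}|z|\le\kappa\mu$. Note that Proposition 3.3 always applies with the angle $\pi/2$.

If $\Omega\subset\Sigma_\phi$, then

$$T(\mu/2)\lesssim T(2\mu)\lesssim\kappa^{a(\phi)}T(4\kappa\mu)\lesssim\kappa^{a(\phi)}.$$

For general $\Omega$ we may assume $D\ge\mu$, since otherwise $T(\mu/2)=O(1)$. Put $K=4e^{\sqrt{\log\kappa}}$ and $r_j=\mu K^j$. Let $J$ be the largest index with $r_J\le D$, so that $J\le\sqrt{\log\kappa}$. For $0\le j\le J$, let $\phi_j$ be the largest argument of a point of $\Omega_0$ with modulus at least $r_j$. By convexity, $r_je^{i\phi_j}\in\Omega_0$. Lemma 2.4 gives

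$$g(\Omega)\le h(r_0)\le2^{J+1}\prod_{j=1}^JK^{-a(\phi_j)}.\tag{3.19}$$

Treating the points with $|z|\ge r_j$ and $|z|<r_j$ separately, we see that $\Omega_0+r_{j+1}/2$ lies in the sector of half-angle $\max\{\phi_j,2/K\}$. The function $a$ is Lipschitz and $K^{1/K}$ is bounded. Proposition 3.3 therefore gives

$$T(r_{j+1})\lesssim K^{a(\phi_j)}T(r_{j+2}),\quad1\le j\le J.$$

Also $T(\mu/2)\lesssim K^2T(r_2)$, and $T(r_{J+2})\le2$ because $r_{J+2}\ge4D$. Multiplying these bounds and using (3.19), we obtain

$$T(\mu/2)\le e^{O(J+1)}K^2/g(\Omega)\le e^{O(\sqrt{\log2\kappa})}/g(\Omega).\qquad\square$$

The lower bounds allow arbitrary deterministic algorithms, including those with adaptive steps or half-space projections. We use the resisting oracle technique of Nemirovsky [18]. Part (i) is a form of the classical Green function bound for linear equations. When $\Omega$ is a real segment, part (ii) is closely related to the communication bounds of [1].

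**Theorem 3.3** *Let $\mathbb H$ be infinite-dimensional and $x_0=0$. Suppose that a deterministic algorithm, with oracle access to $F$ and $P_C$, returns $x$ with $\|x-x^*\|\le\varepsilon\|x^*\|$ for every affine $F\in\mathcal W(\Omega)$ and every closed subspace $C$. Then in the worst case it uses*

(i) *at least $g(\Omega)^{-1}\log(1/\varepsilon)-1$ evaluations, even if $C=\mathbb H$;*

(ii) *at least $\gamma(\Omega)^{-1}\log(1/\varepsilon)-1$ projections, even if $F$ is known in advance.*

*Proof* Suppose that the algorithm makes at most $n$ calls to the oracle in question. We choose an orthonormal sequence $(e_j)_{j\ge0}$ during the run, with $e_0$ fixed, and treat the output as one more query.

(i) Let $\psi(w)=\sum_{j\ge-1}\psi_jw^{-j}$, with $\psi_{-1}>0$, map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$. Its coefficients are real and its boundary values lie in $\Omega$. There is a real $\rho$ with $\psi(1/\rho)=0$ and $|\rho|=e^{-g(\Omega)}$.

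Let $A$ have the Toeplitz matrix $A_{jk}=\psi_{k-j}$ in the system $(e_j)$, where $\psi_j=0$ for $j<-1$. Let $A=\mu I$ on the orthogonal complement. By Parseval's identity, the numerical range of $A$ lies in $\Omega$. For $x^*=\sum_j\rho^je_j$, the $j$th coordinate of $Ax^*$ is $\rho^j\psi(1/\rho)=0$ when $j\ge1$. Thus $Ax^*=\tau e_0$ for a fixed number $\tau$. Take $F(x)=Ax-\tau e_0$.

After the $k$th query, choose $e_k$ orthogonal to all queries so far and to the earlier $e_j$. The answer then involves only the query and $e_0,\dots,e_k$, so the construction is consistent. The output is orthogonal to $e_j$ for all $j\ge n+1$. Hence $\varepsilon\ge|\rho|^{n+1}$.

(ii) Let $E(p,q,b)\subseteq\Omega$ attain $\gamma(\Omega)$. Put $\rho=e^{-\gamma(\Omega)}$ and $t=(1-\rho)/(1+\rho)$. By (2.3),

$$p-2bt-qt^2=0.\tag{3.20}$$

Write $\mathbb H=\mathcal H\oplus\mathcal H$ and take $e_j\in\mathcal H$. Define

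$$A(x',x'')=(px'+bx'',\ -bx'+qx''),\qquad f_j=\tfrac12(e_j+e_{j+1},\ e_j-e_{j+1}).$$

The numerical range of $A$ is $E(p,q,b)$, and the $f_j$ are orthonormal. Let $C$ be their closed span, and put $x^*=\sum_j\rho^jf_j$.

For $j\ge1$, the two $e_j$-coordinates of $x^*$ are $\frac12(1+\rho)\rho^{j-1}(1,-t)$. Hence $\langle Ax^*,f_j\rangle$ is a multiple of $(p-bt)-t(b+qt)$, which vanishes by (3.20). Put

$$\tau=\langle Ax^*,f_0\rangle,\qquad F(x)=Ax-\tau(e_0,e_0).$$

Then $F(x^*)$ is orthogonal to $C$, so $x^*$ solves $VI(F,C)$. The mapping $F$ does not depend on $e_1,e_2,\dots$.

After the $k$th projection query, choose $e_k$ orthogonal to the earlier $e_j$ and to both components of all projection queries so far. The $k$th query is then orthogonal to $f_j$ for all $j\ge k$, so its projection involves only $e_0,\dots,e_k$. The output is orthogonal to $f_j$ for all $j\ge n+1$. Hence $\varepsilon\ge\rho^{n+1}$. □

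**Remark 3.2** Let $\gamma(\Omega)\lesssim1$, and let $\varepsilon\le1/\kappa$ be below a small absolute constant. Then the projection count of Theorem 3.2 is optimal up to a constant factor, and its evaluation count is optimal up to the factor $e^{O(\sqrt{\log2\kappa})}$. We do not claim that this factor, or the term $\log\kappa$, is necessary.

## 4 Examples

We evaluate the bounds in several cases. Since the coefficients of Algorithm 3.1 come from a separation argument, we report no numerical experiments. Unless stated otherwise, counts are per digit of accuracy, in the range of Remark 3.2.

**Example 4.1** Let $\Omega=\{z\in\Sigma_\phi:\operatorname{Re}z\ge\mu,\ |z|\le\kappa\mu\}$, with $\phi<\pi/2$ and $\kappa\ge2$. An ellipse $E(p,q,b)\subset\Sigma_\phi$ satisfies $b\le\sqrt{pq}\tan\phi$, and $\Omega$ contains $[\mu,\kappa\mu]$. Thus (2.3) gives

$$\sqrt\kappa\lesssim1/\gamma(\Omega)\lesssim\sqrt\kappa/\cos\phi.$$

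Lemma 2.4 with $r=(\kappa-1)\mu$ gives $g(\Omega)\le4(\kappa-1)^{-a(\phi)}$. For fixed $\phi$, the optimal counts are therefore of order $\sqrt\kappa$ projections and $\kappa^{a(\phi)}$ evaluations, and Algorithm 3.1 attains both. Table 1 shows the case $\phi=\pi/4$.

**Table 1** Example 4.1 with $\phi=\pi/4$

| Method | Evaluations | Projections |
|---|---|---|
| Extragradient method | $O(\kappa)$ | $O(\kappa)$ |
| ProxSkip [17, 24], in expectation | $O(\kappa)$ | $O(\kappa^{1/2})$ |
| Any deterministic method with $O(1)$ evaluations per projection | $\gtrsim\kappa^{2/3}$ | $\gtrsim\kappa^{2/3}$ |
| Algorithm 3.1 | $O(\kappa^{2/3})$ | $O(\kappa^{1/2})$ |
| Any deterministic method | $\gtrsim\kappa^{2/3}$ | $\gtrsim\kappa^{1/2}$ |

**Example 4.2** Let $\Omega=[\mu,L]+i[-\delta,\delta]$ with $\mu\le\delta\le L-\mu$. This describes Jacobians with a positive definite symmetric part and a skew part of norm at most $\delta$, the structure of the second test problem in [23]. By (2.3), the optimal number of projections is of order

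$$1/\gamma(\Omega)\asymp\sqrt{L/\mu}+\delta/\mu.$$

Lemma 2.4, applied with the angles $\pi/2$ and $0$, gives $g(\Omega)\le8\mu/\sqrt{\delta(L-\mu)}$. For $\delta=\sqrt{\mu L}$, at least order $\kappa^{3/4}$ evaluations are needed, while order $\kappa^{1/2}$ projections suffice.

**Example 4.3** If $\Omega$ is itself an ellipse, then $\gamma(\Omega)=g(\Omega)$. The two optimal counts then agree up to the subpolynomial factor. Ellipses are also the sets on which a single inertial term is asymptotically optimal for linear equations [2, 19].

**Example 4.4** Let $F=\mu I+\sum_{j=1}^mF_j$ satisfy (1.3), with $m$ fixed and $F_j\in\mathcal W(\Sigma_{\phi_j}\cap\{|z|\le L_j\})$. By Theorem 3.1, (3.15) and Proposition 3.3, a single algorithm uses $O(\sqrt{\ell/\mu})$ projections and, for every $j$,

$$O\big(1+(L_j/\mu)^{a(\phi_j)}\big)$$

evaluations of $F_j$, with a constant depending only on $m$. The endpoints $\phi_j=0$ and $\phi_j=\pi/2$ give the exponents $1/2$ and $1$ of sliding for gradients and general monotone mappings [13].
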